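# Closed Loop Heparin Dosing without Excitation: Optimal Regret with $\log\log T$ Hours Outside the Therapeutic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dosing policy that learns from one patient sees only the data that its own doses produce. For their partially observed, piecewise linear heparin model, He and Mintz (2023) show that recommended doses converge in probability to optimal ones, provided that two parameters lie on finite grids and the administered doses are sufficiently exciting. We give a closed loop policy that needs neither condition. For each $p\in(0,2]$, its doses approach the optimal set at rate $T^{-1/(p+2)}$, and its cumulative $p$-th power tracking loss is $O(T^{2/(p+2)})$. In expectation it spends $O(1)$ hours above the therapeutic range and $O(\log\log T)$ hours below it. The bounds are uniform over a compact set of patients, including those whose elimination is saturated. We also prove matching lower bounds. The tracking rate is optimal among policies that keep overdoses bounded. For almost every deeply saturated patient, any policy with polynomially sublinear regret must spend $\Omega(\log\log T)$ hours below the range.

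*Key words:* personalized dosing, adaptive control, partial observation, minimax regret, safe learning

## 1. Introduction

When a system is learned and controlled at the same time, the actions that perform best may reveal very little. Convergence theorems often set this difficulty aside by assuming that the inputs are informative. In drug dosing that assumption matters, because informative doses move the patient away from the treatment target.

In this paper we determine how much of this movement is necessary in the heparin model of He and Mintz (2023). We construct a policy that generates the information it needs, bound its performance at every finite time, and show that both its regret and its time outside the therapeutic range have optimal order.

### 1.1. Heparin Dosing with an Unknown Baseline

Heparin is monitored through a noisy clotting test, the aPTT. The therapeutic range is $[1.5y_b,2.5y_b]$, where $y_b$ is the patient's unknown baseline, so the target itself must be learned. Above an unknown concentration, elimination saturates and dosing errors accumulate instead of decaying.

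Theorem 1 of He and Mintz (2023) concerns their scenario generation algorithm PTC-SGm. It states that the distance from the recommended doses to the optimal set tends to zero in probability. It assumes that the decay rate and the heparin sensitivity lie in finite sets. It also assumes that the administered doses send the log likelihood ratio of every wrong parameter to $-\infty$ (their Assumption 4). It gives no rate and no bound on time outside the range.

### 1.2. Related Literature

Our work draws on three streams of research: adaptive control, learning with uninformative actions, and safe learning.

In adaptive control, the analysis of He and Mintz builds on Mintz et al. (2017). Dogan et al. (2021) bound the regret of nonlinear predictive control with a partly unknown cost, assuming observed states and an observability condition. Li (2026) removes excitation assumptions for nonlinear autoregressive systems whose regressors are observed and whose reference is known. Liu (2026) classifies minimax rates under partial observation for linear systems with quadratic costs. None of these covers a hidden nonlinear state together with an unknown target. Our scheme of selecting a model, monitoring it and restarting comes from supervisory control (Morse 1996), and Liu uses such a scheme as well.

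Uninformative optimal actions are known to force polynomial regret in dynamic pricing (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Our first lower bound applies their two point argument to a symmetry of the heparin model.

In safe learning, Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ regret for chance constrained linear quadratic control, and Saligrama (2026) gives systems in which uniform safety forces linear regret. Our doubly exponential schedule is borrowed from bandits with few switches or batches (Cesa-Bianchi et al. 2013, Perchet et al. 2016). There, $\log\log T$ counts policy updates. Here updates are unrestricted, and it counts unavoidable constraint violations.

### 1.3. Contributions

1. We replace the conditional convergence theorem by a closed loop theorem with a rate. It needs no excitation assumption, no finite parameter sets and no contraction of the dynamics (Theorem 1).
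2. We determine the minimax tracking regret up to constants. It is $T^{2/3}$ for absolute loss and $\sqrt T$ for quadratic loss (Theorems 1 and 2).
3. We show that $\log\log T$ hours outside the therapeutic range are sufficient, and in general necessary (Theorems 1 and 3).

The guarantees are for a new policy, not for PTC-SGm. They cover losses that vanish on the target, including all three losses used by He and Mintz, but not every loss that their theorem allows.

### 1.4. Paper Overview

Section 2 describes the model. Section 3 develops the estimators. Section 4 presents the algorithm and the main theorem. Section 5 gives the lower bounds. Complete proofs are in the appendix.

## 2. Model Description

### 2.1. Heparin and aPTT Dynamics

Let $u_t\in[0,u_{\max}]$ be the dose, $x_t$ the concentration and $y_t$ the aPTT at hour $t$, with $x_t=0$ for $t\le0$. The model of He and Mintz is

$$
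\begin{aligned}
x_{t+1}&=h(x_t)+u_{t+1},\qquad h(x)=x-\phi(x),\qquad \phi(x)=\min\{(1-\alpha)x,\,k\},\\
y_{t+1}&=\gamma_1y_t+(1-\gamma_1)y_{bt}+bx_{t+1},\\
y_{b,t+1}&=\gamma_2y_{bt}+\gamma_3y_t+\gamma_4y_b .
\end{aligned}\tag{1}
$$

The constants $\gamma_i\in(0,1)$ are known, and $\gamma_2+\gamma_3+\gamma_4=1$. The unknown $\theta=(\alpha,k,b,y_b,y_0,y_{b0})$ lies in a known compact set $\Theta\subset(0,1)\times(0,\infty)^3\times\mathbb R^2$. We do not assume that the states remain bounded. The map $h$ is nondecreasing and 1-Lipschitz. Elimination is *saturated* when $x\ge\kappa:=k/(1-\alpha)$.

Put $\mathbf y_t=(y_t-y_b,\,y_{bt}-y_b)^\top$ and $\iota=(1,0)^\top$. Then $\mathbf y_{t+1}=A\mathbf y_t+bx_{t+1}\iota$, where $A=\begin{pmatrix}\gamma_1&1-\gamma_1\\ \gamma_3&\gamma_2\end{pmatrix}$. Both row sums of $A^2$ are below one, so $\|A^i\|\le C\rho^i$ for a known $\rho<1$. Let $G=\sum_{i\ge0}(A^i)_{11}$, $w_i=(A^i)_{11}/G$ and $\beta=Gb$. Then

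$$
y_t=y_b+\beta\sum_{i\ge0}w_ix_{t-i}+\tau_t,\qquad \sum_i w_i=1,\quad 0\le w_i\le C\rho^i,\quad |\tau_t|\le C\rho^t, \tag{2}
$$

where $\tau_t=\iota^\top A^t\mathbf y_0$. Define

$$
x^*=y_b/\beta,\qquad \lambda=(1-\alpha)x^*,\qquad u^*=\min\{\lambda,k\},\qquad e_t=x_t-x^*,\qquad Y_t=y_b+\beta x_t .
$$

The concentration $x^*$ produces the target aPTT $2y_b$, and the dose $u^*$ maintains it.

**Assumption 1.** $u^*<u_{\max}$ for every $\theta\in\Theta$.

This says that the target can be maintained with a dose below the limit.

### 2.2. Lab Measurements

At lab times the clinician observes $\tilde y_t=y_t+\epsilon_t$. A policy chooses $u_t$ from earlier observations and independent randomization.

**Assumption 2.** The lab times are deterministic, and any $m$ consecutive hours contain one. The $\epsilon_t$ are i.i.d. with mean zero and finite moments of all orders.

Every centered log-concave noise law qualifies. The next proposition shows why excitation should not be assumed.

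**Proposition 1.**

(a) *Let the noise be Laplace or Gaussian. If two parameters differ only in $(y_0,y_{b0})$, then under any policy their log likelihood ratio has a finite limit almost surely.*

(b) *Let $\theta^{(s)}$ be obtained from $\theta$ by multiplying $b$ by $1+s$ and applying $y\mapsto 2y_b+(1+s)(y-2y_b)$ to each of $y_b,y_0,y_{b0}$. Its baseline is $(1-s)y_b$, and under the same doses its aPTT is $y_t+s(y_t-2y_b)$.*

By (a), Assumption 4 of He and Mintz cannot hold as stated for these noise laws when the initial aPTT is unknown. That could be repaired by ignoring two coordinates. Part (b) is more serious: a patient held exactly on target is indistinguishable from patients with other targets.

## 3. Model Parameter Estimation

We estimate $\psi=(y_b,\lambda,k,\beta)$, which determines $x^*$, $\alpha$, $\kappa$ and $h$. Fix $p\in(0,2]$ and a large even integer $N_0$. Set

$$
\mu=\tfrac1{100}\min_\Theta\,(1-\alpha)\min\{u^*,u_{\max}-u^*\},\qquad H=1+\lceil\max_\Theta x^*/\mu\rceil,\qquad \eta=p/16,
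$$

$$
N_j=2^jN_0,\qquad M_j=N_j\lceil N_j^{\eta}\rceil,\qquad K_j=\lceil N_j^{p/2}\rceil,\qquad \delta_j=N_j^{-1/4}.
$$

Note that $\mu/(1-\alpha)\le x^*/100$ on $\Theta$.

In Propositions 2–5, constants $C,c>0$ depend only on $\Theta,\gamma_i,u_{\max},m,p$. The symbol $o(1)$ denotes a quantity that tends to zero as $N_0\to\infty$, uniformly over stages, patients and histories. We take $N_0$ sufficiently large throughout.

### 3.1. Constant Dose Plateaus

A *plateau of size $L$*, with $L$ even, gives a constant dose $u$ in hours $t_0+1,\dots,t_0+4L$. Its *readings* $R'$ and $R''$ are the mean lab values in $(t_0+L,t_0+2L]$ and $(t_0+3L,t_0+4L]$. Plot each reading at the mean lab time of its window. Let $Y^{\rm in}$ and $Y^{\rm out}$ be the values at $t_0$ and $t_0+4L$ of the line through these two points.

**Proposition 2.** *Suppose that $\sum_i\rho^ix_{t-i}\le CL^2$ throughout a plateau. Let $\nu$ be $1/L$ plus the larger of the absolute mean noises in its two windows.*

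(a) *The sequence $x_{t_0},\dots,x_{t_0+4L}$ is monotone. Each reading is within $C\nu$ of a convex combination of the $Y_t$ with $t_0+L/2\le t\le t_0+4L$.*

(b) *If both readings are within $\delta$ of a number $\bar Y$, then*
$$|Y_{t_0+4L}-\bar Y|\le C(\delta+\nu),\qquad |u-\phi(x_{t_0+4L})|\le C(\delta+\nu)/L .$$

(c) *If $x_t\ge\kappa$ for $t_0\le t\le t_0+4L$ and $|u-k|\le1/L$, then $|Y^{\rm in}-Y_{t_0}|+|Y^{\rm out}-Y_{t_0+4L}|\le C\nu$.*

The proof uses monotonicity in place of contraction, so the constants do not deteriorate near $\kappa$.

### 3.2. Three Tests

A *trial* starts from a scenario $\theta^\circ\in\Theta$, which may be wrong, and sets $\psi_0=\psi(\theta^\circ)$. It proceeds in stages $j=1,2,\dots$. Stage $j$ runs tests, forms an estimate $\psi_j=(y_b^+,\lambda^+,k^+,\beta^+)$, and then holds the patient near the target.

Within stage $j$, hats denote quantities computed from $\psi_{j-1}$. To *move* from level $z$ to level $z'$ is to give the dose $z'-\hat h(z)$ for one hour. A plateau *at level* $z$ uses the dose $z-\hat h(z)$, and its *prediction* is $\hat y_b+\hat\beta z$.

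**F-test (first-order elimination).** For $i=1,2,3$, run a plateau of size $N_j$ at dose
$$v_{i,j}=\min\{k^\circ,\lambda^\circ+3\mu\}-i\mu+\delta_j ,$$
with prediction $\hat y_b(1+v_{i,j}/\hat\lambda)$. Define $y_b^+$ and $\lambda^+$ by solving $R_i''=y_b^+(1+v_{i,j}/\lambda^+)$ for $i=2,3$.

**Z-test (zero-order elimination).** Start from level $\hat x^*$. For $i=1,2,3$, move to level $\max\{\hat x^*,\hat\kappa\}+i\mu$ and run a plateau of size $N_j$ there. Set
$$
\beta^+=\frac{Y_3^{\rm in}-Y_2^{\rm out}}{\mu},\qquad k^+=\hat k-\frac{Y_3^{\rm out}-Y_3^{\rm in}}{4N_j\beta^+}.
$$

**D-test (dips).** Run four plateaus of size $M_j$ at level $\hat x^*$, numbered $0$ to $3$. Between plateaus $i$ and $i+1$ insert *dip* $i$. It consists of $2H$ moves along levels
$$z_0=z_{2H}=\hat x^*,\qquad z_{H-1}=z_{H+1}=\hat\kappa+3\mu,\qquad z_H=\hat\kappa-i\mu,$$
with the other levels interpolated linearly. Let $U_i$ and $U_i'$ be the sums of its first and last $H$ doses. For $i=1,2$ put
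$$
P_i=Y_i^{\rm out}+\beta^+(U_i-Hk^+),\qquad Q_i=Y_{i+1}^{\rm in}-\beta^+\big(U_i'-(H-1)k^+\big),
$$
and set
$$
\alpha^+=\frac{Q_1-Q_2}{P_1-P_2},\qquad y_b^+=\frac{Q_1-\alpha^+P_1}{1-\alpha^+},\qquad \lambda^+=\frac{(1-\alpha^+)y_b^+}{\beta^+}. \tag{3}
$$

The D-test exploits saturation. One hour below $\kappa$ shifts the concentration permanently, so its effect can be measured accurately while the patient is back on target.

Stage 1 is a *dip stage*. A later stage $j$ is a dip stage if $N_j>M_d$, where $d$ is the preceding dip stage. If $d(j)$ denotes the last dip stage up to $j$, then
$$N_j\le M_{d(j)}\le N_{d(j)}^2. \tag{4}$$

The scenario determines which tests are run.

| Type | Scenario | Tests in stage $j$ |
|---|---|---|
| I | $k^\circ>\lambda^\circ+3\mu$ | F, keeping $k^+=k^\circ$ and $\beta^+=\beta^\circ$ |
| II | $\lvert k^\circ-\lambda^\circ\rvert\le3\mu$ | Z, then F |
| III | $k^\circ<\lambda^\circ-3\mu$ | D if $j$ is a dip stage, then Z |

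In Type III, (3) is evaluated in every stage, with the D-test data of stage $d(j)$ and the current $\beta^+,k^+$.

Stage $j$ *passes* if both of the following hold. Otherwise the trial ends.

- **(i)** Every reading in its tests is within $\delta_j$ of its prediction.
- **(ii)** The estimate $\psi_j$ is well defined and $\|\psi_j-\psi_{j-1}\|_\infty\le\delta_j$.

Every estimate used for dosing is therefore within $\sum_j\delta_j=o(1)$ of $\psi_0$.

### 3.3. Accuracy of Estimates

The *normalized error* of a reading on a plateau of size $L$ is $\sqrt L$ times the absolute mean noise in its window. Stage $j$ is *quiet* if all its normalized errors, including those of its hold phase, are at most $N_j^{1/16}$. Let $\xi_j$ be one plus the largest normalized error in the tests of stages $j$ and $d(j)$.

In Type I, let $\Delta_j=|y_b^+-y_b|+|\lambda^+-\lambda|$. In Types II and III, add $|\beta^+-\beta|+N_j|k^+-k|$. Define $\Delta_0$ in the same way from $\psi_0$. The algorithm of Section 4 guarantees that
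$$\sum_i\rho^ix_{t-i}\le CN_j^2\quad\text{throughout stage }j. \tag{5}$$

**Proposition 3.** *Suppose that a trial reaches stage $j$, condition (i) holds there, and stages $j$ and $d(j)$ are quiet. Then $\psi_j$ is well defined and $\Delta_j\le C\xi_j/\sqrt{N_j}$. In Type I, also $k\ge v_{1,j+1}$.*

The scenario need not be close to the truth. The proof shows that agreement with the predictions forces the patient to be in the intended elimination regime on each plateau used for estimation.

## 4. Dose Optimization

### 4.1. Problem Formulation and Preliminaries

Let $\ell$ be a loss on the aPTT values and doses of the next $n$ hours. Let $\mathcal U_T^*\subset[0,u_{\max}]^n$ be its set of minimizers, given the true parameters and the true state at time $T$. This is the benchmark in Theorem 1 of He and Mintz.

**Assumption 3.** The loss $\ell$ is nonnegative and lower semicontinuous, and it vanishes when all $n$ aPTT values equal $2y_b$.

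Examples are the deviation from $2y_b$, the distance to the therapeutic range, and the indicator of leaving that range, each summed over the $n$ hours. We also study

$$
\mathrm{Reg}_p(T;\theta)=\sum_{t=1}^T\mathbb E_\theta|y_t-2y_b|^p,\qquad V(T)=\#\{1\le t\le T:\ y_t<1.5y_b\}.
$$

A clinician who knows $\theta$ reaches $x^*$ in bounded time and incurs bounded total loss. So $\mathrm{Reg}_p$ is the regret up to an additive constant.

### 4.2. Adaptive Dosing Algorithm

Let $a=\mu/\max_\Theta y_b$. Let $\bar x_t$ be the concentration that the administered doses would produce with parameters $\max_\Theta\alpha$ and $\min_\Theta k$. It is computable, and $x_t\le\bar x_t$ by monotonicity.

**Algorithm 1 (Certify then Control).**

1. **Wash out.** Give no heparin until $\sum_i\rho^i\bar x_{t-i}\le N_0^{-2}$.
2. **Start a trial.** Draw $\theta^\circ$ uniformly from a finite $N_0^{-2}$-net of $\Theta$. Draw independent $B_j$, uniform on $\{K_j+1,\dots,2K_j\}$.
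3. **Load.** Using $\psi_0$, move along $z_0=0$, $z_{i+1}=\min\{\hat x^*,\hat h(z_i)+u_{\max}\}$ until level $\hat x^*$ is reached.
4. For $j=1,2,\dots$:
   - **Certify.** Run the tests of stage $j$. If the stage does not pass, return to Step 1.
   - **Hold.** Run $B_j$ blocks. Each is a plateau of size $N_j$ at dose $u^+=\min\{\lambda^+,k^+\}$, followed by one hour at dose $u^++a(2y_b^+-R'')$. The correction to $u^+$ is truncated to $[-\mu,\mu]$.

The true parameter need not lie in the net, and the algorithm does not use the horizon.

All test and hold doses lie within $7\mu/(1-\alpha^\circ)$ of $u^*(\theta^\circ)$, so they are feasible. Loading takes bounded time by Assumption 1. A completed stage lasts between $N_j^{1+p/2}$ and $CN_j^{1+p/2}$ hours. Since $x_t$ grows by at most $u_{\max}$ per hour, (5) follows from Step 1.

### 4.3. Finite Time Optimality

We first analyze the hold phase and then the tests. Put $g_0=a\min_\Theta\beta$. Number the hold blocks from $0$, let $\zeta_{j,i}$ be the normalized error of $R''$ in block $i$, and set
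$$\Xi_{j,i}=\xi_j+\sum_{l\le i}(1-g_0)^{i-l}\zeta_{j,l}.$$

**Proposition 4.** *Suppose that stage $j$ passes and stages $j$ and $d(j)$ are quiet. Then throughout hold block $i$,*
$$|e_t|\le(1-g_0)^i\,x^*/4+C\,\Xi_{j,i}/\sqrt{N_j}.$$

The feedback contracts the error on either side of $\kappa$, and also when the concentration crosses it.

**Proposition 5.** *Let $r\le N_j^{-2/5}$. Suppose that stage $j$ begins with $|e_t|\le r$ and $\Delta_{j-1}\le r$, and in Type I with $k\ge v_{1,j}$. Then:*

- *$|e_t|\le CrN_j^\eta$ on the D-test plateaus;*
- *$\kappa-3\mu\le x_t\le x^*+\mu$ during dips;*
- *$|e_t|\le x^*/4$ during the Z-test and F-test.*

*If stages $j$ and $d(j)$ are also quiet, then stage $j$ passes.*

Together, Propositions 3–5 show that a trial which has passed one stage can fail the next only through unusually large noise. This leads to our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $p\in(0,2]$, and take $N_0$ sufficiently large. There are constants $C$ and $C_n$ such that, for all $\theta\in\Theta$ and $T\ge3$, Algorithm 1 satisfies the following.*

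(a) *For every $n$ and every loss satisfying Assumption 3,*
$$\mathbb E\,\mathrm{dist}\big((u_{T+1},\dots,u_{T+n}),\,\mathcal U_T^*\big)^p\le C_nT^{-p/(p+2)}.$$

(b) *$\mathbb E|y_T-2y_b|^p\le CT^{-p/(p+2)}$, and $\mathrm{Reg}_p(T;\theta)\le CT^{2/(p+2)}$.*

(c) *$\sum_{t=1}^\infty\big[\mathbb P(y_t>2.5y_b)+\mathbb E(y_t-2.5y_b)_+^2\big]\le C$.*

(d) *$\mathbb E\,V(T)\le C\log\log T$. If $\kappa\ge0.6x^*$, then $\mathbb E\,V(T)\le C$.*

By Markov's inequality, (a) gives convergence in probability to the optimal set, now for the doses actually administered and at rate $T^{-1/(p+2)}$. Every exponent below $1/2$ is available by taking $p$ small.

## 5. Lower Bounds

In this section the noise is Laplace or Gaussian.

### 5.1. Tracking Regret

**Theorem 2.** *Fix $p\in(0,2]$, an interior point $\theta$ of $\Theta$, and constants $\bar y$ and $C_0$. There is $c>0$ such that the following holds for all large $T$, with $s=T^{-1/(p+2)}$. Every policy with*
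$$\sum_{t\le T}\mathbb E_\theta(y_t-\bar y)_+^2\le C_0T^{2/(p+2)} \tag{6}$$
*satisfies*
$$\max\{\mathrm{Reg}_p(T;\theta),\ \mathrm{Reg}_p(T;\theta^{(s)})\}\ge cT^{2/(p+2)} .$$
*For $p=2$, condition (6) is not needed.*

Condition (6) only excludes learning through very large overdoses. It holds for every policy that keeps the aPTT in a bounded interval, as He and Mintz require. It holds for Algorithm 1 by Theorem 1(c).

### 5.2. Time Below the Therapeutic Range

Let $\omega=\sum_iiw_i$ be the mean lag in (2). Call a patient *deeply saturated* if $\theta$ belongs to
$$\Theta_S=\{\theta\in\operatorname{int}\Theta:\ u_{\max}<\kappa,\ \ \kappa+k\omega<x^*/2\}.$$
These inequalities and Assumption 1 hold together when $k<u_{\max}$, $\alpha$ is close enough to one, and $b$ is then small enough.

**Theorem 3.** *Suppose that a policy satisfies $\sup_\Theta\mathrm{Reg}_p(T;\theta)=O(T^{1-\chi})$ for some $p\in(0,2]$ and $\chi\in(0,1)$. Then, for Lebesgue almost every $\theta\in\Theta_S$,*
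$$\liminf_{T\to\infty}\frac{V(T)}{\log\log T}\ge\frac1{\log\lceil5/\chi\rceil}\qquad\mathbb P_\theta\text{-almost surely}.$$

While such a patient stays in range, a change in $\alpha$ only shifts the concentration by a constant, and a change in $y_b$ hides that shift. The shift depends on the realized doses, so the proof uses an alternative patient who depends on the history. By Fatou's lemma, Theorem 1(d) is sharp whenever $\Theta_S\neq\emptyset$.

### 5.3. Managerial Insights

1. *A steady aPTT does not confirm the target.* The dose must sometimes be varied on purpose, although nearly all of this variation can stay within the therapeutic range.
2. *Learning does not require repeated overdosing.* The excursions that cannot be avoided are brief dose reductions, and they can become rare very quickly.

## 6. Conclusion

We have given a closed loop heparin dosing policy with finite time guarantees and no excitation assumption, and shown that its regret and its time outside the therapeutic range have optimal order. The constants are large and unoptimized, and the safety bounds hold in expectation. The policy establishes what is attainable in this model and is not proposed as a clinical protocol.

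## Appendix A. Proofs of Propositions in Text

A Laplace or Gaussian density $f$ satisfies
$$
|\log f(z+d)-\log f(z)|\le C|d|(1+|z|+|d|),\qquad \mathrm{KL}\big(f\,\|\,f(\cdot-d)\big)\le Cd^2. \tag{7}
$$

**Proof of Proposition 1.** In (a), the two aPTT paths differ by at most $C\rho^t$, by (2). By (7), the absolute log likelihood increments have summable expectations. In (b), the coefficients of the aPTT variables in each of the last two equations of (1) sum to one. The affine map therefore preserves these equations when $b$ is multiplied by $1+s$. ∎

**Proof of Proposition 2.** Under a constant dose, $x_{t+2}-x_{t+1}=h(x_{t+1})-h(x_t)$. So the increments $u-\phi(x_t)$ do not change sign, and their magnitudes do not increase.

For $t$ in either window, truncate (2) at lag $L/2$ and normalize the remaining weights to $\tilde w_i$. The error is $O(\rho^{L/2}L^2)$, so
$$y_t=\sum_{i<L/2}\tilde w_iY_{t-i}+O(1/L). \tag{8}$$
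This proves (a).

For (b), suppose that $x_t$ is nondecreasing; the other case is symmetric. By (8), $R'\le Y_{t_0+2L}+C\nu$ and $R''\ge Y_{t_0+5L/2}-C\nu$. Hence $Y_{t_0+5L/2}-Y_{t_0+2L}\le C(\delta+\nu)$. Every later increment, including $u-\phi(x_{t_0+4L})$, is thus at most $C(\delta+\nu)/L$. So $Y_t$ varies by at most $C(\delta+\nu)$ on $[t_0+5L/2,t_0+4L]$. Since $R''$ is within $C\nu$ of an average of these values, (b) follows.

In (c), $Y_t$ is affine with slope $O(1/L)$. By (8), each reading is within $C\nu$ of this affine function at the mean lab time of its window. The two mean times are at least $L$ apart, so the extrapolation has bounded coefficients. ∎

**Proof of Proposition 3.** Write $N=N_j$ and $\delta=\delta_j$. In a quiet stage $\nu\le\delta$, so (i) and (5) allow us to apply Proposition 2(b) to every test plateau. Also $\xi_j/\sqrt N\le2N^{-7/16}=o(1)$.

*F-test.* At the end of the first plateau, Proposition 2(b) gives $x\le C$ and $v_{1,j}\le\phi(x)+C/N\le k+C/N$. Hence $k\ge v_{1,j+1}$, and $v_{2,j},v_{3,j}\le k-\mu/2$.

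Under a dose $v\le k-\mu/2$, the state falls by at least $\mu/2$ per hour while above $\kappa$. The interval $[0,\kappa]$ is invariant, and there the state converges geometrically to $v/(1-\alpha)$. By Proposition 2(a),
$$R_i''=y_b(1+v_{i,j}/\lambda)+O(\xi_j/\sqrt N),\qquad i=2,3 .$$
The two doses differ by $\mu$, and the slope $y_b/\lambda$ is bounded below. So $y_b^+$ and $\lambda^+$ have errors $O(\xi_j/\sqrt N)$.

*Z-test.* All three plateaus use the dose $\hat k$. Let $x^{(1)},x^{(2)}$ be the final states of the first two. Proposition 2(b) gives $x^{(2)}-x^{(1)}\ge c$ and $|\hat k-\phi(x^{(i)})|\le C\delta/N$. Since $\phi(x)=(1-\alpha)\min\{x,\kappa\}$,
$$C\delta/N\ge\phi(x^{(2)})-\phi(x^{(1)})\ge(1-\alpha)\min\{c,\ \kappa-x^{(1)}\}.$$
Thus $x^{(1)}\ge\kappa-C\delta/N$ and $x^{(2)}\ge\kappa$, which gives
$$|\hat k-k|\le C\delta_j/N_j. \tag{9}$$

The second and third moves use the dose $\hat k+\mu$, and $x_{t+1}\ge x_t+u_{t+1}-k$ always holds. So $x_t\ge\kappa+\mu-C\delta>\kappa$ from the second move to the end of the test. Proposition 2(c) now yields
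$$
Y_3^{\rm in}-Y_2^{\rm out}=\beta(\mu+\hat k-k)+O(\xi_j/\sqrt N),\qquad Y_3^{\rm out}-Y_3^{\rm in}=4N\beta(\hat k-k)+O(\xi_j/\sqrt N).
$$
Hence $\beta^+-\beta=O(\xi_j/\sqrt N)$, and
$$k^+-k=(\hat k-k)(1-\beta/\beta^+)+O(\xi_jN^{-3/2})=O(\xi_jN^{-3/2}).$$

*D-test.* In this part, hats refer to the estimate used in stage $d=d(j)$, and $M=M_d$. Stage $d$ is quiet and satisfies (i). So (9) holds for it, and $M|\hat k-k|\le CN_d^{\eta-1/4}=o(1)$. In Type III we also have $\hat x^*\ge\hat\kappa+3\mu$.

Let $X_i$ be the final state of plateau $i$. By Proposition 2(b), the four $X_i$ agree up to $o(1)$. Fix $i\in\{0,1,2\}$. Count hours $l=0,\dots,2H+4M$ from the end of plateau $i$, and put $z_l=\hat x^*$ for $l\ge2H$. Using $h(x)=x-k+(1-\alpha)(\kappa-x)_+$ and the same identity for $\hat h$, we get
$$
x_l-z_l=X_i-\hat x^*+S_i(l)-i\mu(1-\hat\alpha)\mathbf 1\{l>H\}+o(1),\qquad S_i(l)=(1-\alpha)\sum_{0\le l'<l}(\kappa-x_{l'})_+ . \tag{10}
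$$
At the last hour $x_l=X_{i+1}$, so
$$S_i(2H+4M)=i\mu(1-\hat\alpha)+o(1). \tag{11}$$

For $i=0$, (11) gives $x_H\ge\kappa-o(1)$, and (10) gives $x_H=\hat\kappa+X_0-\hat x^*+o(1)$. Therefore $X_i-\hat x^*\ge\kappa-\hat\kappa-o(1)$ for every $i$.

Since $S_i\ge0$ and $z_l\ge\hat\kappa+3\mu$ for $l\ne H$, (10) now gives $x_l\ge\kappa+\mu-o(1)$ for every $i$ and every $l\neq H$. For $i=1,2$, (11) then forces $x_H<\kappa$. Denote these two bottom states by $x^{[1]}$ and $x^{[2]}$. By (10) they differ by $\mu+o(1)$.

For $i=1,2$ the regime in every hour is now known. Hence $x^{[i]}=X_i+U_i-Hk$, and plateau $i+1$ starts from $\alpha x^{[i]}+U_i'-(H-1)k$. Apply Proposition 2(c) to plateaus 1–3, and use $M\ge N_j$ and the Z-test bounds of stage $j$. This gives
$$
P_i=y_b+\beta x^{[i]}+O(\xi_j/\sqrt{N_j}),\qquad Q_i=y_b+\alpha\beta x^{[i]}+O(\xi_j/\sqrt{N_j}).
$$
Without the error terms, (3) returns $\alpha,y_b,\lambda$ exactly, and its denominators are bounded away from zero. The claim follows. ∎

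**Proof of Proposition 4.** Write $N=N_j$ and $\Delta=\Delta_j$. By Proposition 3 and (ii), the coordinates appearing in $\Delta$ are within $o(1)$ of the truth in $\psi_0$, $\psi_{j-1}$ and $\psi_j$.

Apply Proposition 2(b) to the last test plateau. In Type III it ends with $e_t=3\mu+o(1)$. In Types I and II it ends with $x_t=v_{3,j}/(1-\alpha)+o(1)$, where $|v_{3,j}-\lambda|\le7\mu$. So the hold phase starts with $|e_t|\le x^*/4$.

In every type, $|u^+-\min\{\lambda^+,k\}|\le\Delta/N$. In Type I this uses $k\ge v_{1,j+1}>\lambda^+$. Consequently,
$$
u^+-\phi(z)\le\frac\Delta N\ \text{ for } z\ge x^*+\frac{\Delta}{1-\alpha},\qquad u^+-\phi(z)\ge-\frac\Delta N\ \text{ for } z\le x^*-\frac\Delta{1-\alpha}.
$$

Consider a block with initial error $e\ge0$; the other sign is symmetric. Let $e'$ be the error that its $4N+1$ hours would produce without the correction. Compare this uncorrected path, using the monotonicity of $h$, with barriers that start beyond the two levels above and move outward by $\Delta/N$ per hour. All its errors lie in $[-C\Delta,\ e+C\Delta]$.

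By (8) and monotonicity, $R''=2y_b+\beta\bar e+O((1+\zeta_{j,i})/\sqrt N)$ for some $\bar e$ between $e$ and $e'$. Put $g=a\beta\in[g_0,1/2]$. If the correction is not truncated, the block ends with error
$$e'-g\bar e+O\big((\xi_j+\zeta_{j,i})/\sqrt N\big).$$
We bound $e'-g\bar e$ as follows.

- If $e'\le\bar e\le e$, it is at most $(1-g)\bar e\le(1-g)e$.
- If $e\le\bar e\le e'$, it is at most $(1-g)e+C\Delta$.
- In both cases it is at least $-ge-C\Delta\ge-(1-g)e-C\Delta$.

The final error therefore has magnitude at most $(1-g_0)|e|+C(\xi_j+\zeta_{j,i})/\sqrt N$. Iterating gives the stated bound. By quietness that bound is at most $x^*/3$. So, inductively, $|2y_b^+-R''|\le y_b$ in every block, and no truncation occurs. ∎

**Proof of Proposition 5.** During the D-test and Z-test, the planned levels satisfy $z_{t+1}=\hat h(z_t)+u_{t+1}$. Hence
$$|x_{t+1}-z_{t+1}|\le|x_t-z_t|+|h(z_t)-\hat h(z_t)| .$$
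The initial difference is $O(r)$. The last term is always $O(r)$. On plateaus $z_t\ge\hat\kappa+\mu\ge\kappa$, so there it equals $|k-\hat k|\le2r/N_j$. Only boundedly many hours are not on plateaus. Thus
$$|x_t-z_t|\le CrN_j^\eta=o(1)\,\delta_j .$$
The Z-test levels are within $7\mu/(1-\alpha)$ of $x^*$, so the claimed bounds hold for these two tests.

In the F-test, $|v_{i,j}-\lambda|\le7\mu$. In Type II, every dose is at most $k-\mu/2$. In Type I, $k\ge v_{1,j}\ge\lambda+\mu$, so the state starts in $[0,\kappa]$ and stays there. In both types, on plateau $i$ the state moves monotonically toward $v_{i,j}/(1-\alpha)$, and it is within $C/N_j$ of that value after $N_j/2$ hours. Hence $|e_t|\le x^*/4$.

Now let stages $j$ and $d(j)$ be quiet. By Proposition 2(a), every reading is within $C(rN_j^\eta+N_j^{-7/16})\le\delta_j$ of its prediction, so (i) holds. Proposition 3 then gives $\|\psi_j-\psi_{j-1}\|_\infty\le\Delta_j+\Delta_{j-1}\le\delta_j$, which is (ii). ∎

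**Proof of Theorem 1.**

*Step 1: Noise within a trial.* Condition on the history at the start of a trial, on its scenario, and on all its $B_j$. This fixes the windows of all stages, and we define normalized errors on them whether or not the trial survives.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|n^{-1/2}\sum_{i\le n}\epsilon_i|^q\le C_q$ for all $n$ and $q$. So the normalized errors, $\xi_j$ and $\Xi_{j,i}$ have uniformly bounded conditional moments of every order. Stage $j$ has $O(N_j)$ readings. It therefore fails to be quiet with probability at most $C_qN_j^{-q}$, for every $q$. Fix $N_0$ so large that all stages are quiet with probability at least $1/2$. From now on, constants may depend on $N_0$ and the noise law.

For $j\ge2$, let $\mathcal G_j$ be the event that stages $j-1$, $j$ and $d(j-1)$ are quiet. By (4),
$$\mathbb P(\mathcal G_j^c)\le C_qN_j^{-q}\quad\text{for every }q. \tag{12}$$
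Suppose that the trial reaches stage $j$ and $\mathcal G_j$ occurs. Propositions 3 and 4, applied to stage $j-1$ with $B_{j-1}>K_{j-1}$, verify the hypotheses of Proposition 5 with
$$r=C\,\Xi_{j-1,B_{j-1}-1}/\sqrt{N_j}. \tag{13}$$
The constant in (13) does not depend on $N_0$, so quietness gives $r\le N_j^{-2/5}$. Since $d(j)\in\{d(j-1),j\}$, stage $j$ passes, and the bounds of Propositions 4 and 5 hold in it.

*Step 2: Restarts.* With probability at least $c$, the scenario is within $N_0^{-2}$ of $\theta$. Loading then ends with $e_t=O(N_0^{-2})$ and $\Delta_0=O(1/N_0)$, with constants independent of $N_0$. In Type I we also have $k\ge v_{1,1}$. So Proposition 5 applies to stage 1, and if all stages are quiet the trial never ends. The number of trials therefore has a geometric tail.

A trial that fails at stage $j$ lasts at most $CN_j^2$ hours. So does the following washout, since $\bar x_t\le CN_j^2$ falls at a fixed linear rate and then geometrically. By Step 1 and (12), the time lost to any one trial has bounded conditional moments of every order. By Minkowski's inequality, the starting time $\sigma$ of the final trial satisfies $\mathbb E\sigma^q\le C_q$ for every $q$.

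*Step 3: The error at a fixed hour.* We claim that
$$\mathbb E|e_t|^p\le Ct^{-p/(p+2)}. \tag{14}$$
Since $|e_t|\le Ct$, we may take $t$ large and discard the event $\sigma>t/2$. The expected number of trials is bounded. So it suffices to bound the conditional contribution of one trial that starts by time $t/2$ and never ends.

Hour $t$ then lies in a stage $j\ge2$ with $N_j\asymp t^{2/(p+2)}$. There are boundedly many such $j$, and we fix one. By (12) we may discard $\mathcal G_j^c$.

Let $l$ be $t$ minus the scheduled start of stage $j$. Define $F_j(l)=0$ for $l\le0$, and otherwise
$$
F_j(l)=\begin{cases}N_j^{p(\eta-1/2)}&\text{if position $l$ is on a D-test plateau},\\ 1&\text{if it is elsewhere in the tests},\\ (1-g_0)^{pi}&\text{if it is in hold block } i,\end{cases}
$$
with the blocks continued indefinitely. The function $F_j$ does not depend on the $B$'s. By Propositions 4 and 5, (13) and the moment bounds, the contribution given all the $B$'s is at most $C(N_j^{-p/2}+F_j(l))$.

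Now vary $B_{j-1}$ and keep the other $B$'s fixed. Then $l$ is uniform on $K_{j-1}$ points of a progression with spacing $2N_j+1$. Such a progression has $O(N_j^\eta)$ points on D-test plateaus, $O(1)$ points elsewhere in the tests, and at most two points in each hold block. Since $\eta(1+p)<p/2$, the sum of $F_j$ over it is bounded. So $\mathbb EF_j(l)\le C/K_{j-1}\le CN_j^{-p/2}$, which proves (14).

*Step 4: Parts (a) and (b).* Let $\mathbf y^*=bx^*(I-A)^{-1}\iota$, whose first coordinate is $y_b$. Put $\Gamma_T=|e_T|+\|\mathbf y_T-\mathbf y^*\|$. Then
$$\Gamma_T\le C\rho^T+C\sum_{i<T}\rho^i|e_{T-i}| .$$
Apply (14), with subadditivity if $p\le1$ and Jensen's inequality otherwise. This gives $\mathbb E\Gamma_T^p\le CT^{-p/(p+2)}$, and (b) follows.

Solving (1) one hour at a time gives a unique real sequence $u^{\rm tr}$ with $y_{T+1}=\dots=y_{T+n}=2y_b$. It is a Lipschitz function of $(x_T,\mathbf y_T)$, and it equals $(u^*,\dots,u^*)$ at $(x^*,\mathbf y^*)$. Its distance from that vector is thus at most $C_n\Gamma_T$.

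If $C_n\Gamma_T\le\mu$, then $u^{\rm tr}$ is feasible and has zero loss, so $u^{\rm tr}\in\mathcal U_T^*$. Otherwise the diameter of $[0,u_{\max}]^n$ is at most a constant multiple of $\Gamma_T$. Also $|u_t-u^*|\le|e_t|+|e_{t-1}|$. In both cases the distance in (a) is at most $C_n(\Gamma_T+\sum_{i=1}^n|e_{T+i}|)$, which proves (a).

*Step 5: Parts (c) and (d).* Put $o_t^\pm=(\pm e_t-0.45x^*)_+$ and $W_t^\pm=\beta\sum_iw_io_{t-i}^\pm+|\tau_t|$. By (2), $\pm(y_t-2y_b)\le0.45y_b+W_t^\pm$. Hence
$$
\mathbf 1\{y_t>2.5y_b\}+(y_t-2.5y_b)_+^2\le C(W_t^+)^2,\qquad \mathbf 1\{y_t<1.5y_b\}\le C(W_t^-)^2 .
$$
By Jensen's inequality, $\sum_{t=1}^T(W_t^\pm)^2\le C+C\sum_{t=1}^T(o_t^\pm)^2$. We bound the last sum in three parts.

- The hours up to the end of stage 1 of the final trial contribute at most $C(1+\sigma)^3$, which has bounded mean.
- A later stage on which $\mathcal G_j$ fails contributes at most $CN_j^6$. These terms have bounded total mean, by (12) and the bound on the number of trials.
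- On $\mathcal G_j$, we have $o_t^+=0$ throughout stage $j$, and $o_t^-=0$ outside dips. During dips $o_t^-\le x^*$.

This proves (c). A dip stage has $6H$ dip hours. Consecutive dip stages $d<d'$ satisfy $N_{d'}>N_d^{1+\eta}$, so only $O(\log\log T)$ of them begin by time $T$. Finally, if $\kappa\ge0.6x^*$, then $x_t\ge\kappa-3\mu\ge0.57x^*$ during dips, so $o_t^-=0$ there too. This proves (d). ∎

**Proof of Theorem 2.** Throughout, $y_t$ denotes the aPTT that patient $\theta$ would have under the administered doses. We may assume that $\mathrm{Reg}_p(T;\theta)\le T^{2/(p+2)}$.

Since $y_t\ge-C$, we have $(y_t-2y_b)^2\le C|y_t-2y_b|^p+C(y_t-\bar y)_+^2$. So (6) gives
$$\sum_{t\le T}\mathbb E_\theta(y_t-2y_b)^2\le Cs^{-2}.$$
For $p=2$ this holds without (6). By Proposition 1(b), (7) and the chain rule, the laws of the history up to $T$ satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(s)}})\le C$.

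Let $\mathcal E$ be the event that $|y_t-2y_b|\ge sy_b/2$ in at least half of the hours. Patient $\theta^{(s)}$ misses its own target by $(1+s)(y_t-2y_b)+2sy_b$. This is at least $sy_b$ whenever $|y_t-2y_b|<sy_b/2$. So the two regrets sum to at least
$$\frac T2\Big(\frac{sy_b}2\Big)^p\big[\mathbb P_\theta(\mathcal E)+\mathbb P_{\theta^{(s)}}(\mathcal E^c)\big].$$
By the Bretagnolle–Huber inequality, the bracket is at least $\frac12e^{-\mathrm{KL}}\ge c$. Since $Ts^p=T^{2/(p+2)}$, the result follows. ∎

**Proof of Theorem 3.** The open set $\Theta_S$ is a countable union of closed boxes with nonempty interior. Fix one such box $\mathcal Q$, and a box $\mathcal Q^+\subset\Theta_S$ that contains it in its interior. Let $\mathbb P$ be the joint law of the parameter and the history when $\theta$ is uniform on $\mathcal Q$.

Put $J=\lceil5/\chi\rceil$. For a large integer $t_0$, set $T=t_0^J-1$ and $s=t_0^{-2}$. Let $\mathcal E$ be the event that $y_t\ge1.5y_b$ for all $t\in[t_0,T]$. We show that
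$$\mathbb P(\mathcal E)\le C/t_0. \tag{15}$$

*Step 1: A constant shift.* Let $x_t'$ be the concentration under the same doses with $\alpha'=\alpha+s$. Put $\kappa'=k/(1-\alpha')$ and $D_t=x_t'-x_t$. Monotonicity gives $D_t\ge0$.

The variable $z=x-\kappa$ evolves by $z\mapsto\max\{z,\alpha z\}+u-k$. This map is nondecreasing in $z$ and nonincreasing in $\alpha$, so $x_t'-\kappa'\le x_t-\kappa$. Thus, for all doses,
$$0\le D_t\le\kappa'-\kappa\le Cs .$$

The concentration falls by at most $k$ per hour, so (2) gives $y_t\le y_b+\beta(x_t+k\omega)+C\rho^t$. On $\mathcal E$, for large $t_0$, the definition of $\Theta_S$ then forces $x_t\ge\kappa'$ on $[t_0,T]$. Both concentrations are saturated there, so $D_t=D:=D_{t_0}$ on that interval.

Still on $\mathcal E$, let $l$ be the last hour before $t_0$ with $x_l<\kappa$. Since $x_{l+1}\ge\kappa$, we have $x_l\ge\kappa-u_{\max}\ge c$. Hence $D_{l+1}\ge\alpha'x_l-\alpha x_l\ge cs$. Moreover $D_{t+1}\ge D_t$ whenever $x_t\ge\kappa$. So $D\ge cs$.

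*Step 2: The alternative patient.* Let $\mathcal H$ consist of the policy's random seed and the lab values up to $T$. It determines the doses. Define $\theta'$ from $(\theta,\mathcal H)$ by replacing $\alpha$ with $\alpha+s$ and $y_b$ with $y_b'=y_b-\beta D_{t_0}$.

For fixed $\mathcal H$, the quantity $\beta D_{t_0}$ depends only on $(\alpha,k,b)$. The map $\theta\mapsto\theta'$ is therefore a shear followed by a translation. It is injective, preserves Lebesgue measure, and sends $\mathcal Q$ into $\mathcal Q^+$ for large $t_0$.

By (2), $y_t'-y_t=\beta\sum_iw_i(D_{t-i}-D)+O(s\rho^t)$. So on $\mathcal E$,
$$|y_t'-y_t|\le Cs\rho^{(t-t_0)_+}\qquad(t\le T). \tag{16}$$
The two targets differ by $2\beta D\ge cs$. Hence $|y_t-2y_b|+|y_t'-2y_b'|\ge cs$ for $T/2\le t\le T$. Writing $\Lambda(\theta,\mathcal H)=\sum_{t\le T}|y_t-2y_b|^p$, we obtain
$$\Lambda(\theta,\mathcal H)+\Lambda(\theta',\mathcal H)\ge cTs^p\quad\text{on }\mathcal E. \tag{17}$$

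*Step 3: Change of variables.* Let $\mathcal L_\theta(\mathcal H)=\prod_tf(\tilde y_t-y_t)$, with the product over lab times up to $T$. This is the density of $\mathcal H$ with respect to the law of the seed times Lebesgue measure. By (7) and (16), on $\mathcal E$,
$$\big|\log(\mathcal L_{\theta'}/\mathcal L_\theta)\big|\le Cs\sum_t\rho^{(t-t_0)_+}(1+|\epsilon_t|).$$
The right side has mean at most $Cst_0=C/t_0$. Let $\mathcal E'=\mathcal E\cap\{\mathcal L_{\theta'}\ge\mathcal L_\theta/2\}$. Markov's inequality gives $\mathbb P(\mathcal E\setminus\mathcal E')\le C/t_0$.

Integrate (17) over $\mathcal E'$, and substitute $\theta\mapsto\theta'$ for each fixed $\mathcal H$ in the second term:
$$
cTs^p\iint_{\mathcal E'}\mathcal L_\theta\le\iint_{\mathcal E'}\Lambda(\theta,\mathcal H)\mathcal L_\theta+2\iint_{\mathcal E'}\Lambda(\theta',\mathcal H)\mathcal L_{\theta'}\le3\int_{\mathcal Q^+}\mathrm{Reg}_p(T;\theta)\,d\theta\le CT^{1-\chi}.
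$$
Thus $\mathbb P(\mathcal E')\le Ct_0^{2p-J\chi}\le C/t_0$, which proves (15).

*Step 4: Counting.* Apply (15) with $t_0=2^{J^i}$. The intervals $[2^{J^i},2^{J^{i+1}})$ are disjoint, and the bounds are summable in $i$. By the Borel–Cantelli lemma, almost surely all but finitely many of them contain an hour with $y_t<1.5y_b$. The number completed by time $T$ is $\log\log T/\log J-O(1)$. Fubini's theorem gives the result for almost every $\theta\in\mathcal Q$. ∎
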